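# Constrained Output Consensus Without Communication on a Nearly Maximal Set of Periodic and Quasi-periodic References

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper solves a constrained output consensus problem without messages and without a global clock. Each agent measures only its own state and one weighted sum of current relative outputs. The agents are heterogeneous, stabilizable, discrete-time linear systems that are nonresonant at the harmonics of the exosystem. Their constraint sets are compact convex neighborhoods of the origin. The directed network may be unbalanced and may switch at every step, but it must be jointly strongly connected at every phase of the reference. For any $\delta\in(0,1)$ and sufficiently small design parameters, the constraints hold and the outputs converge exponentially to a common reference. Every reference that a centralized controller could track, scaled by $1-\delta$, is a stable consensus motion. If any output of a given period is acceptable, a decreasing-gain version needs no knowledge of the network or of the other agents. The design enlarges the internal model, and some enlargement is shown to be unavoidable in general. Under symmetric constraints, the worst-case loss of references with the usual frequencies is exactly the Lebesgue constant of the exosystem. For $d$ independent tones, retaining a fixed fraction can require exponentially many frequencies in $\sqrt d$.

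## I. Introduction

Heterogeneous agents are usually brought to output consensus in two layers: copies of an exosystem are synchronized over the network, and every agent tracks its own copy [2], [3]. Han, Hou and Ong [1], building on [4], apply this architecture to periodic references under hard state and input constraints. Their agents exchange exosystem states, project them onto admissible sets as in [5], [6], and track them by model predictive control (MPC). Their aims are short messages and the absence of a global time index.

These aims raise two questions. The first is whether any messages are needed. Recent constrained schemes still use them [7], and uncompensated transmission delays destroy periodic agreement [8]. The second is what the concise description of references costs. In [1], a reference is admissible only if one particular steady state, given by the linear regulator equations, satisfies the constraints.

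Earlier work gives partial answers. Over uniformly connected digraphs, [2] exchanges controller states. It treats static output coupling for passive agents on balanced or symmetric graphs, and gives examples in which that coupling fails. Output coupling on fixed digraphs is studied in [9]. Switching digraphs are handled without exchanged controller states, and without local state measurements, in [10]. That work needs minimum-phase agents, a dwell time, and a spanning tree in every graph. None of these results allows hard constraints. For a single over-actuated plant, nonlinear steady states can enlarge the set of trackable references [11], [12], but a sharp bound on the gain does not appear to be known.

The contributions are as follows.

First, Theorem 2 gives constrained consensus without communication under the assumptions of Section II. The set of stable consensus motions is arbitrarily close to the largest possible one. A local start-up phase does the same for the set of initial states.

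Second, Theorem 1 determines the worst-case loss, under symmetric constraints, of steady states that use only the frequencies of the exosystem. It also bounds from below the number of frequencies needed to avoid this loss.

Third, Theorem 3 shows that the network condition, which is stronger than that of [1], is necessary for arbitrary periodic references on bidirectional networks with bounded recurrence times.

Several ingredients are borrowed. Correcting a stored trajectory sample by sample is the idea of repetitive and iterative learning control [13], [14]. Radial scaling appears in [15], and weighted sums of sorted states in [16]. Nonnegative kernels and Lebesgue constants are classical. The proof of Theorem 1(iii) adapts an argument of Pisier; see [17] for its Boolean counterpart.

*Notation:* $\mathbb N_1^M=\{1,\dots,M\}$. The Euclidean norm is $|\cdot|$, and a prime denotes transposition. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the $L^2$ norm and inner product, and $*$ is convolution.

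## II. Preliminaries and Problem Formulation

There are $M\ge2$ agents
$$x_i(t+1)=A_ix_i(t)+B_iu_i(t),\qquad y_i(t)=C_ix_i(t)\in\mathbb R^q,\tag{1}$$
subject to
$$(x_i(t),u_i(t))\in\mathbb Z_i.\tag{2}$$
The network is a sequence of row-stochastic matrices $\mathcal A(t)=[a_{ij}(t)]$ with graphs $\mathcal G(t)$. Agent $i$ measures $x_i(t)$ and
$$\xi_i(t)=\sum\nolimits_j a_{ij}(t)\big(y_j(t)-y_i(t)\big).\tag{3}$$
It knows neither $t$, nor the weights, nor who its neighbors are. References are the sequences $Q_eS^tw$.

**Assumption 1.** $S$ is diagonalizable, its set of eigenvalues $\Lambda$ lies on the unit circle, and $(Q_e,S)$ is observable.

Let $\Theta$ be the closure of the group generated by $g=(\lambda)_{\lambda\in\Lambda}$ in the torus. It is written additively, so that $tg$ is the *phase* at time $t$. Integrals refer to its Haar probability measure. For every continuous $\psi$, Weyl's equidistribution theorem gives
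$$\frac1L\sum_{t=s}^{s+L-1}\psi(tg)\to\int\psi\quad\text{as }L\to\infty,\text{ uniformly in }s.\tag{4}$$

The *harmonics* of $S$ are the elements of the multiplicative group generated by $\Lambda$. The characters of $\Theta$ are the functions $\chi_\lambda$ with $\chi_\lambda(tg)=\lambda^t$, where $\lambda$ is a harmonic. A *trigonometric polynomial* is a real, possibly vector-valued, finite combination of characters. Its *frequencies* are the $\lambda$ that occur in it.

Every reference equals $r(tg)$ for a unique trigonometric polynomial $r$. These $r$ form a translation-invariant space $V$. The *full periodic case* is that in which $V$ consists of all sequences of period $\rho$, so that $S$ can be taken to be a block cyclic shift.

**Assumption 2.** There is $K_i$ such that $A_i^{\rm c}=A_i+B_iK_i$ is Schur.

**Assumption 3.** $\mathbb Z_i$ is compact and convex, and $0\in\operatorname{int}\mathbb Z_i$.

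**Assumption 4.** $\begin{bmatrix}A_i-\lambda I&B_i\\C_i&0\end{bmatrix}$ has full row rank at every harmonic $\lambda$.

For a nonempty proper subset $J\subset\mathbb N_1^M$, let $c_J(\mathcal A)=\sum_{i\in J,\,j\notin J}a_{ij}$.

**Assumption 5.** The network is an unknown member of a family $\mathfrak N$. There is $a\in(0,\frac12]$ such that $a_{ii}(t)\ge a$ throughout the family and, for every $J$ and every continuous $\psi\ge0$,
$$\liminf_{L\to\infty}\ \inf_{\mathfrak N,\,s}\ \frac1L\sum_{t=s}^{s+L-1}\psi(tg)\,c_J(\mathcal A(t))\ \ge\ a\int\psi .$$

*Remark 1.* Suppose that the diagonal weights and all nonzero weights are at least $\bar a>0$. For any $S$, Assumption 5 holds for the family of all sequences of strongly connected graphs. If $S^\rho=I$, it holds with $a=\bar a/T$ when $\bigcup_{k=0}^{T-1}\mathcal G(t+k\rho)$ is strongly connected for every $t$. Assumption 4 holds for every right-invertible agent without invariant zeros on the unit circle, so unstable zeros are allowed. By comparison, [1] imposes the rank condition only on $\Lambda$, and allows unbounded polyhedra and communication delays.

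Let $\mathcal R_i^\star$ be the set of $r\in V$ for which *some* trajectory of (1), (2) satisfies $y_i(t)-r(tg)\to0$. No controller, even a centralized one, can achieve consensus on a reference outside $\bigcap_i\mathcal R_i^\star$. Given $\delta\in(0,1)$, the objective is to design local controllers such that

- the constraints hold and all outputs converge to one reference in $V$;
- every $r\in(1-\delta)\bigcap_i\mathcal R_i^\star$ is a Lyapunov stable consensus motion.

The second requirement excludes trivial designs, such as steering every output to zero.

## III. Constrained Reference Tracking

### A. Admissible References

A *steady state* of agent $i$ is a trigonometric polynomial $\zeta=(\zeta^x,\zeta^u)$ with
$$\zeta^x(\theta+g)=A_i\zeta^x(\theta)+B_i\zeta^u(\theta).$$
Its output is $C_i\zeta^x$, and it is *feasible* if its values lie in $\mathbb Z_i$. By Assumption 4, every $\mathbb R^q$-valued trigonometric polynomial is the output of a steady state with the same frequencies.

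**Lemma 1.** Let $r\in\mathcal R_i^\star$ and let $F$ be a scalar trigonometric polynomial. Suppose that $F\ge0$ or $\mathbb Z_i=-\mathbb Z_i$. Then there is a steady state with frequencies among those of $F$, output $F*r$, and values in $(\int|F|)\,\mathbb Z_i$.

*Proof.* Take a feasible trajectory that tracks $r$. The functions
$$\theta\mapsto\frac1L\sum_{t=0}^{L-1}F(\theta-tg)\,(x_i(t),u_i(t))$$
are bounded in a finite-dimensional space. Let $\zeta$ be a limit point as $L\to\infty$. Shifting the summation index changes the average by $O(1/L)$, so $\zeta$ is a steady state. Its output is $F*r$ by (4). The bound on its values follows from convexity and from (4) applied to $|F|$. ∎

Let $\mathcal R_i^{\rm lin}$ be the set of $r\in V$ that have a feasible steady state with frequencies in $\Lambda$. It contains the admissible set of [1], whichever solution of the linear regulator equations is used there. Define
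$$F_\Lambda=\sum_{\lambda\in\Lambda}\chi_\lambda,\qquad \ell=\int|F_\Lambda|.$$
The number $\ell$ is the Lebesgue constant of the exosystem.

Say that $\Lambda$ consists of $d$ *independent tones* if $\Lambda=\{\lambda_j,\bar\lambda_j\}_{j=1}^d$, the $\lambda_j$ are nonreal, and the $\chi_{\lambda_j}$ are independent random variables on $\Theta$. Tones with pairwise coprime periods of at least $3$ are an example.

**Theorem 1.** Let Assumptions 1–4 hold.

(i) If $\mathbb Z_i=-\mathbb Z_i$, then $\mathcal R_i^\star\subseteq\ell\,\mathcal R_i^{\rm lin}$.

(ii) Let $q=1$ and $0<\ell_0<\ell$. There is an agent satisfying Assumptions 2–4, with two inputs, $|\Lambda|+1$ states and symmetric box constraints, and there is $r\in\mathcal R^\star$ with $r\notin\ell_0\mathcal R^{\rm lin}$.

(iii) For $d$ independent tones, $\ell\sim2\sqrt{d/\pi}$ as $d\to\infty$. The agent and reference in (ii) can then be chosen so that every feasible steady state with output $cr$, $0<c\le1$, has at least $2^{c\ell_0/2-2}$ frequencies.

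*Proof.* (i) Apply Lemma 1 with $F=F_\Lambda$, noting that $F_\Lambda*r=r$.

(ii) Let $n=|\Lambda|$ and $\prod_{\lambda\in\Lambda}(1-\lambda z)=\sum_{k=0}^nc_kz^k$. Consider
$$y(t+1)=u^1(t)+\sum_{k=0}^nc_ku^2(t-k),\tag{5}$$
with state $(y(t),u^2(t-1),\dots,u^2(t-n))$. Impose $|u^1|\le1$, and bound all other variables in modulus by $R$.

The system matrix is nilpotent. The rank condition holds at every complex number, because $u^1$ acts directly on $y$ and the shift register is controllable from $u^2$. The filter in (5) annihilates exactly the frequencies in $\Lambda$. Hence a steady state with first input $f$ and output $r\in V$ satisfies
$$r(\cdot+g)=F_\Lambda*f.\tag{6}$$
In particular, $\max|r|\le1$ for $r\in\mathcal R^{\rm lin}$.

By density, there is a trigonometric polynomial $f$ with $|f|\le1$ and $\int fF_\Lambda>\ell_0$. Use it as the first input, and choose the second input to cancel $f-F_\Lambda*f$ frequency by frequency. This steady state is feasible for large $R$. Its output $r$ lies in $V$ and has $r(g)>\ell_0$.

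(iii) The variables $2\operatorname{Re}\chi_{\lambda_j}$ are independent and bounded, with mean $0$ and variance $2$. The central limit theorem and uniform integrability give the asymptotics of $\ell$.

Let $|f|\le1$ have at most $s\ge1$ frequencies, and define the polynomial
$$h(z)=\int f\prod_{j=1}^d\big(1+z\operatorname{Re}\chi_{\lambda_j}\big).$$
For $z\in[-1,1]$ the product is a probability density, so $|h(z)|\le1$. The characters in its expansion are distinct, by independence and $\lambda_j^2\ne1$. For complex $|z|\le2$ their coefficients have modulus at most $1$. Parseval's identity and the Cauchy–Schwarz inequality then give $|h(z)|\le\sqrt s$.

By Cauchy's estimate, the $k$th coefficient of $h$ has modulus at most $2^{-k}\sqrt s$. The truncation of $h$ at degree $m=\lfloor\frac12\log_2s\rfloor+1$ is therefore bounded by $2$ on $[-1,1]$. Bernstein's inequality bounds the derivative at $0$ of a polynomial of degree $m$ by $m$ times its maximum modulus on $[-1,1]$. Hence $|h'(0)|\le2m$.

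Since $2h'(0)=\int fF_\Lambda$, translating $f$ gives $\max|F_\Lambda*f|\le2\log_2s+4$. By (6), a feasible steady state with output $cr$ needs $c\ell_0\le2\log_2s+4$. ∎

Thus the admissible set of [1] can be too small by an unbounded factor, even for periodic references.

### B. Enlarged Internal Model

Fix $\varepsilon\in(0,1)$. Choose an even scalar trigonometric polynomial $F$ with
$$F\ge0,\qquad\int F=1,\qquad\int F\chi_\lambda\ge1-\varepsilon\quad(\lambda\in\Lambda).\tag{7}$$
If $\Theta$ has $\rho$ elements, take $F(0)=\rho$ and $F=0$ elsewhere. Otherwise normalize $\prod_{\lambda\in\Lambda}(1+\operatorname{Re}\chi_\lambda)^m$ with $m$ large. The product has its only maximum at $0$, so these densities concentrate at $0$ and (7) follows.

Let $\Omega\supseteq\Lambda$ be the set of frequencies of $F$. Let $\hat V\supseteq V$ be the space of $\mathbb R^q$-valued trigonometric polynomials with frequencies in $\Omega$. Its elements are called *plans*. The value $w(kg)$ is the output planned for $k$ steps ahead, and the isometry $(\hat Sw)(\theta)=w(\theta+g)$ advances a plan by one step.

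Write $\mathcal Fw=F*w$, and let $P$ be the orthogonal projection of $\hat V$ onto $V$. The operators $\hat S,\mathcal F,P$ commute. Moreover, $\mathcal F$ is a self-adjoint contraction, and
$$0\preceq(I-\mathcal F)P\preceq\varepsilon P.\tag{8}$$

Let $\mathcal T_i$ be the space of steady states with frequencies in $\Omega$, and set
$$\mathcal C_i=\{\zeta\in\mathcal T_i:\zeta(\Theta)\subseteq(1-\tfrac\delta2)\mathbb Z_i\},\qquad\mathcal R_i=\{C_i\zeta^x:\zeta\in\mathcal C_i\}.$$
The output map from $\mathcal T_i$ to $\hat V$ is onto. Hence $\mathcal R_i$ is a compact convex neighborhood of $0$ in $\hat V$, and $\hat S\mathcal R_i=\mathcal R_i$.

**Lemma 2.** For all sufficiently small $\varepsilon$, $(1-\delta)\mathcal R_i^\star\subseteq\operatorname{int}\mathcal R_i$.

*Proof.* Let $r\in\mathcal R_i^\star$. By Lemma 1, $\mathcal Fr$ has a feasible steady state in $\mathcal T_i$. The remainder $r-\mathcal Fr$ lies in $V$ and has norm at most $\varepsilon\|r\|$. Since $\mathcal R_i^\star$ is bounded, the remainder has a steady state with frequencies in $\Lambda$ and values in $c\varepsilon\mathbb Z_i$, where $c$ is independent of $\varepsilon$ and $r$. Add the two steady states. If $c\varepsilon\le\delta/2$, then $(1-\delta)(1+c\varepsilon)<1-\delta/2$, which proves the claim. ∎

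*Remark 2.* If an agent has exactly $q$ inputs, its steady state is determined by its output. Letting $\delta\to0$ in Lemma 2 then gives $\mathcal R_i^\star=\mathcal R_i^{\rm lin}$. The loss in Theorem 1 concerns agents with spare inputs.

### C. Tracking Controller

For $w\in\hat V$ and $\mu_i>0$, let
$$\zeta_w=\arg\min\big\{\|\zeta\|^2+\mu_i\operatorname{dist}(\zeta,\mathcal C_i)^2:\ \zeta\in\mathcal T_i,\ C_i\zeta^x=w\big\},$$
and put $(\Pi_i(w),\Gamma_i(w))=\zeta_w(0)$. For periodic references and polytopic constraints, this is a quadratic program.

**Lemma 3.** The maps $\Pi_i,\Gamma_i$ are Lipschitz, vanish at $0$, and satisfy
$$\Pi_i(\hat Sw)=A_i\Pi_i(w)+B_i\Gamma_i(w),\qquad C_i\Pi_i(w)=w(0).\tag{9}$$
For large $\mu_i$, $(\Pi_i(w),\Gamma_i(w))\in(1-\frac\delta4)\mathbb Z_i$ for all $w\in\mathcal R_i$.

*Proof.* The gradient $G$ of the cost on $\mathcal T_i$ is strongly monotone with modulus $2$ and Lipschitz with constant $2(1+\mu_i)$. Let $R$ be a linear right inverse of the output map. At a minimizer, $G$ is orthogonal to the kernel of that map. Therefore
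$$2\|\zeta_w-\zeta_v\|^2\le\langle G(\zeta_w)-G(\zeta_v),R(w-v)\rangle\le2(1+\mu_i)\|\zeta_w-\zeta_v\|\,\|R(w-v)\|.$$
This gives the Lipschitz bound, and clearly $\zeta_0=0$. Uniqueness and translation invariance give $\zeta_{\hat Sw}=\zeta_w(\cdot+g)$, and hence (9). For $w\in\mathcal R_i$,
$$\operatorname{dist}(\zeta_w,\mathcal C_i)^2\le\max_{\zeta\in\mathcal C_i}\|\zeta\|^2/\mu_i.$$
The last claim follows because $\mathcal T_i$ is finite-dimensional. ∎

Fix such a $\mu_i$. The tracking controller and the plan dynamics are
$$u_i=\Gamma_i(w_i)+K_ie_i,\qquad e_i=x_i-\Pi_i(w_i),\qquad w_i(t+1)=\hat S\big(w_i(t)+\Delta_i(t)\big),\tag{10}$$
where the correction $\Delta_i$ is specified in Section IV.

Choose a norm $|\cdot|_i$ in which $A_i^{\rm c}$ has norm $\nu_i<1$, scaled so that $\Pi_i$ is $1$-Lipschitz. Then (9) gives
$$|e_i(t+1)|_i\le\nu_i|e_i(t)|_i+\|\Delta_i(t)\|.\tag{11}$$
Choose $b_i>0$ so small that $\|w\|\le2b_i$ implies $w\in\mathcal R_i$, and $|e|_i\le b_i/(1-\nu_i)$ implies $(e,K_ie)\in\frac\delta4\mathbb Z_i$. Define the compact set
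$$\mathcal O_i=\{(x,w):w\in\mathcal R_i,\ |x-\Pi_i(w)|_i\le b_i/(1-\nu_i)\}.$$
Let $\mathbb X_i^\star$ be the set of states from which (2) can be satisfied forever.

**Lemma 4.** (i) If $(x_i,w_i)\in\mathcal O_i$, $\|\Delta_i\|\le b_i$ and $w_i+\Delta_i\in\mathcal R_i$, then (2) holds and the next state lies in $\mathcal O_i$.

(ii) For any $x_i(0)\in(1-\delta)\mathbb X_i^\star$ and $w\in\mathcal R_i$, agent $i$ can reach $(x_i(t),\hat S^tw)\in\mathcal O_i$ in finite time without violating (2).

*Proof.* (i) This follows from Lemma 3, convexity and (11).

(ii) Let $(x^*,u^*)$ be a feasible trajectory with $x_i(0)=(1-\delta)x^*(0)$. Let $s(t)$ decrease from $1-\delta$ to $0$ in equal steps, and apply $u_i=su^*+K_i(x_i-sx^*)$. The error $e=x_i-sx^*$ starts at $0$ and obeys
$$e(t+1)=A_i^{\rm c}e(t)+\big(s(t)-s(t+1)\big)x^*(t+1).$$
For small steps, $|e|_i\le b_i/(1-\nu_i)$. Thus (2) holds, and $(x_i,0)\in\mathcal O_i$ once $s=0$. Now increase the plan along multiples of $\hat S^tw$ by corrections of norm at most $b_i$, and use (i). ∎

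## IV. Consensus Protocol

### A. Protocol Without Communication

Let $H=\big((1+\varepsilon)I-\mathcal F\big)(I-P)$. This operator is self-adjoint, vanishes on $V$, and has spectrum in $[\varepsilon,3]$ on the orthogonal complement of $V$. Agent $i$ computes
$$d_i=\operatorname{sat}_{b_i}\big(\gamma_i(t)\,(F\xi_i-Hw_i)\big),\qquad
\Delta_i=\begin{cases}d_i,&w_i+d_i\in\mathcal R_i,\\-b_i\,w_i/\|w_i\|,&\text{otherwise.}\end{cases}\tag{12}$$
Here $F\xi_i$ is the plan $\theta\mapsto F(\theta)\xi_i(t)$, and $\operatorname{sat}_b(v)=v/\max\{1,\|v\|/b\}$.

The term $F\xi_i$ corrects the plan near the current phase, while $H$ removes the components outside $V$. The second case of (12) is called a *retreat*. It can occur only when $\|w_i\|>b_i$, so it moves the plan toward the origin within $\mathcal R_i$.

Two gains are considered:

- the *constant gain* $\gamma_i(t)=\gamma>0$;
- the *decreasing gain* $\gamma_i(t)=1/\ln\phi_i(t)$, where $\phi_i(t+1)=\phi_i(t)+1$ is a local counter with arbitrary $\phi_i(0)\ge2$.

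*Remark 3.* A retreat replaces the usual projection because different phases are averaged with different weights, so the standard analysis in one common metric does not apply. The metric matters: contrary to the comment after [1, Lemma 2], equivalence of norms does not justify agent-dependent projection weights. For example, take
$$\mathcal Z_\pm=\{z\in[-3,3]^2:|z_2\pm z_1|\le1\},\qquad T_\pm=\begin{bmatrix}1&\pm1\\\pm1&2\end{bmatrix}.$$
The $T_\pm$-projection of $(0,2)$ onto $\mathcal Z_\pm$ is $(\mp1,2)$. With averaging weights $\frac12$, these two points form a fixed point without consensus.

### B. Overall Algorithm

**Algorithm 1.** At each step, agent $i$ does the following:

1. Measure $x_i$ and $\xi_i$, and apply $u_i$ from (10).
2. Compute $\Delta_i$ from (12), and update $w_i$ by (10).

**Theorem 2.** Let Assumptions 1–5 hold and let $\delta\in(0,1)$. For every sufficiently small $\varepsilon$ there is $\gamma^\star>0$ with the following property. Run Algorithm 1 with the decreasing gain, or with a constant gain $\gamma\le\gamma^\star$. Then, for every network in $\mathfrak N$ and all $(x_i(0),w_i(0))\in\mathcal O_i$:

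(i) (constraint satisfaction) Constraint (2) holds at all times.

(ii) (output consensus) Only finitely many retreats occur, and there is $r\in V$ such that $y_i(t)-r(tg)\to0$ for every $i$. For some $c>0$, the error along each solution is $O(e^{-ct})$ with the constant gain and $O(e^{-ct/\ln t})$ with the decreasing gain.

(iii) (near maximality) For $r\in(1-\delta)\bigcap_i\mathcal R_i^\star$, let
$$Z(t)=\sum\nolimits_i\big(\|w_i(t)-\hat S^tr\|+|e_i(t)|_i\big).$$
There are $c_1,c_2>0$, which may depend on the initial counters, such that $Z(0)\le c_1$ implies $Z(t)\le c_2Z(0)$ for all $t$.

(iv) (no global information) In the full periodic case with the decreasing gain, the controller of agent $i$ depends only on $A_i,B_i,C_i,\mathbb Z_i,\rho$ and $\delta$.

*Proof.* See the Appendix. ∎

*Remark 4.* Constraint satisfaction holds for every signal $\xi_i$. The agents may therefore complete the start-up of Lemma 4(ii) at different times, and (i) and (ii) extend to all $x_i(0)\in(1-\delta)\mathbb X_i^\star$. Outside case (iv), the thresholds for $\varepsilon$ and $\gamma$ depend on the agents and on $\mathfrak N$, but not on the switching signal.

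### C. Necessity of Connectivity at Every Phase

Consider arbitrary deterministic causal controllers driven by $x_i$ and $\xi_i$. They may know $t$ and the network. Call them *successful* if two properties hold for every initial time $t_0$.

- For every sufficiently small $r\in V$, there are local initial conditions $s_i(t_0,r)$ from which all outputs equal $r(tg)$.
- Consensus is reached from every combination $(s_i(t_0,r_i))_i$ of these conditions.

The controllers of Theorem 2 are successful.

**Theorem 3.** Consider the full periodic case. Let $\mathcal G_k$ consist of the links that are active at infinitely many times $t\equiv k\pmod\rho$.

(i) If successful controllers exist, every $\mathcal G_k$ is weakly connected.

(ii) Let Assumptions 2–4 hold. Suppose that the links are bidirectional, the diagonal and nonzero weights are bounded away from zero, and every link of $\mathcal G_k$ recurs at phase $k$ with bounded gaps. Then successful controllers exist if and only if the network satisfies Assumption 5.

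*Proof.* (i) Otherwise there are $J$, $k$ and $t_0$ such that, from $t_0$ on, no link joins $J$ and its complement at phase $k$. Take a small $r\ne0$ that vanishes at all other phases. Start the agents in $J$ from $s_i(t_0,r)$ and the others from $s_i(t_0,0)$. By induction on $t$, every agent measures $\xi_i=0$, exactly as in its own consensus run. The outputs remain $r(tg)$ and $0$, which contradicts consensus.

(ii) Under these hypotheses, weak connectivity of every $\mathcal G_k$ implies the periodic condition in Remark 1. The converse is Theorem 2. ∎

*Remark 5.* The uniform strong connectivity used in [1] is insufficient even for one tone. Two agents linked only at multiples of $\rho\ge3$ never detect the disagreement $c\sin(2\pi t/\rho)$.

## V. Example

Let $V$ consist of the scalar sinusoids of period $6$, and let one agent be
$$y(t+1)=u^1(t)+u^2(t)-u^2(t-1)+u^2(t-2).$$
Bound both inputs and the stored values of $u^2$ by $1$, and bound $y$ by $2$. By (6), every solution of the linear regulator equations limits the reference to $\max|y|\le1$. However, the inputs
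$$u^1(t)=\tfrac43\cos\tfrac{\pi t}3-\tfrac13(-1)^t\in\{-1,1\},\qquad u^2(t)=\tfrac19(-1)^t$$
give $y(t+1)=\frac43\cos\frac{\pi t}3$. This attains $\ell=(2+1+1+2+1+1)/6=4/3$.

Here a plan is a cyclic buffer of six numbers, and $H=\varepsilon(I-P)$. A regular unsaturated step adds $6\gamma_i\xi_i$ to the current entry, subtracts $\gamma_i\varepsilon(I-P)w_i$, and rotates the buffer. For a network of such agents, Theorem 2 makes $c\cos(\pi t/3)$ a stable consensus motion for every $|c|\le\frac43(1-\delta)$.

## VI. Conclusion

An internal model with a nonnegative kernel removes two limitations of constrained output consensus. It turns relative output measurements into convex averaging at every phase, so that no messages are needed. It also averages feasible trajectories into feasible steady states, so that almost no references are lost. The costs are more memory, small gains, nonresonance at the harmonics, and connectivity at every phase. Sensing delays and noise are not treated, and the exact network condition for general directed graphs remains open.

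## Appendix: Proof of Theorem 2

### A. Averaging Matrices

Let $\mathbb A$ be the set of row-stochastic matrices with all $a_{ii}\ge a$ and all $c_J\ge a$. Put
$$\alpha=a/M,\qquad\sigma_k=(\alpha/2)^{k-1}\ \ (k\le M),\qquad\sigma_{M+1}=0,\qquad\beta=\sigma_M.$$
The weights $\sigma_k-\sigma_{k+1}$ are nonincreasing, sum to $1$, and are at least $\beta$. Also $\beta\le\alpha/2\le1/8$.

For $x\in\mathbb R^M$, let $\Phi(x)=\max_\pi\sum_i\pi_ix_i$, where $\pi$ runs over the rearrangements of these weights. For $v\in(\mathbb R^q)^M$, define
$$\Psi(v)=\max_{|e|=1}\Big[\Phi\big((e'v_i)_i\big)+\Phi\big((-e'v_i)_i\big)\Big],\qquad\Xi(v)=\Phi\big((|v_i|^2)_i\big).$$
The function $\Psi$ is a seminorm. The largest weight is $1-\alpha/2$, so
$$\tfrac12\operatorname{diam}v\le\Psi(v)\le\operatorname{diam}v,\qquad\text{where }\operatorname{diam}v=\max_{i,j}|v_i-v_j|.$$

**Lemma 5.** For $\mathcal A\in\mathbb A$,
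$$\Psi(\mathcal Av)\le(1-2\beta)\Psi(v),\qquad\Xi(\mathcal Av)\le\Xi(v)-4\beta^3\Psi(v)^2.$$

*Proof.* Let $1\le|J|=k<M$. The entries of $\mathcal A\mathbf 1_J$ outside $J$, and at least one entry inside $J$, are at most $1-\alpha$. Hence
$$\Phi(\mathcal A\mathbf 1_J)\le1-\alpha\sigma_k=1-2\sigma_{k+1}\le\Phi(\mathbf 1_J)-\beta.$$
Write $x$ as a constant vector plus a nonnegative combination of the indicators of its upper level sets. The function $\Phi$ is additive on this decomposition and subadditive in general. Therefore
$$\Phi(\mathcal Ax)\le\Phi(x)-\beta(\max x-\min x).\tag{13}$$
Applying (13) to $\pm(e'v_i)_i$ gives the first claim.

The variance identity gives
$$|(\mathcal Av)_i|^2\le\sum\nolimits_ja_{ij}|v_j|^2-s_i,\qquad s_i=a\sum\nolimits_ja_{ij}|v_j-v_i|^2.$$
Project the $v_i$ onto a diameter. Some gap between consecutive projections is at least $\operatorname{diam}v/M$, and it defines a cut. Thus $\sum_is_i\ge\alpha^2\Psi(v)^2$. Subtracting the vector $(s_i)_i$ lowers $\Phi$ by at least $\beta\sum_is_i$. The second claim follows from (13) and $\alpha\ge2\beta$. ∎

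For an $M$-tuple $p$ of square-integrable functions from $\Theta$ to $\mathbb R^q$, define a norm and a seminorm by
$$N(p)^2=\int\Xi(p(\theta))\,d\theta,\qquad D(p)^2=\int\Psi(p(\theta))^2\,d\theta.$$
They satisfy
$$\|p_i-p_j\|\le2D,\qquad N-2D\le\|p_i\|\le N/\sqrt\beta.\tag{14}$$

**Lemma 6.** For every $\eta>0$ there is $L$ with the following property. For every network in $\mathfrak N$ and every $s$, there is a measurable $\bar{\mathcal A}:\Theta\to\mathbb A$ such that, for all $p\in\hat V^M$ and all $i$,
$$\Big\|\frac1L\sum_{t=s}^{s+L-1}F(\cdot-tg)\big[(\mathcal A(t)-I)p(tg)\big]_i-\mathcal F\big[(\bar{\mathcal A}-I)p\big]_i\Big\|\le\eta D(p).$$

*Proof.* Otherwise take violating networks and windows with $L\to\infty$. Consider the measures that put mass $a_{ij}(t)/L$ at $tg$ for each $t$ in the window. Along a subsequence, they converge weakly for all $i,j$.

By (4), the limits in each row sum to the Haar measure. They therefore have densities $\bar a_{ij}$. Assumption 5 gives $\bar{\mathcal A}(\theta)\in\mathbb A$ almost everywhere, and hence everywhere after a change on a null set.

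For each fixed $p$, the difference in the lemma tends to zero. It is linear in $p$ and vanishes when $D(p)=0$. Since $\hat V^M$ is finite-dimensional, the convergence is uniform on $\{D\le1\}$. This is a contradiction. ∎

### B. Lyapunov Functions

On $\hat V^M$, define
$$X(p)=D(p)+\tfrac\beta4\|(I-P)p_1\|,\qquad W(p)=N(p)+\tfrac\beta8\min\{D(p),N(p)/4\}.$$
The seminorm $X$ vanishes exactly when all $p_i$ equal one element of $V$. The Lipschitz function $W$ will be used to count the retreats.

**Lemma 7.** There is $\varepsilon_0>0$, depending only on $M$ and $a$, such that the following holds for $\varepsilon\le\varepsilon_0$. Let $\bar{\mathcal A}:\Theta\to\mathbb A$ be measurable, let $0<h\le\frac13$, and put
$$p^+=p+hf,\qquad f_i=\mathcal F\big[(\bar{\mathcal A}-I)p\big]_i-Hp_i.\tag{15}$$
Then
$$X(p^+)\le(1-\varepsilon h)X(p),\qquad W(p^+)\le W(p)+Ch^2X(p).$$

*Proof.* In this proof all constants depend only on $M$ and $a$, and in particular not on $F$. Assume $p\ne0$. Put $z=\bar{\mathcal A}p$ and $E=(I-\mathcal F)P-\varepsilon(I-P)$. Then $\|E\|\le\varepsilon$ by (8), and
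$$f=\mathcal Fz-p+Ep.$$

*The bound on $X$.* Jensen's inequality and Lemma 5 give $D(\mathcal Fz)\le D(z)\le(1-2\beta)D$. By (14), $D(Ep)\le C\varepsilon D$. Hence, for small $\varepsilon$,
$$D(p^+)\le(1-\beta h)D.\tag{16}$$
The spectrum of $H$ and $\|z_1-p_1\|\le2D$ give
$$\|(I-P)p_1^+\|\le(1-\varepsilon h)\|(I-P)p_1\|+2hD.$$
These two inequalities prove the first claim when $\varepsilon\le\beta/2$.

*The bound on $N$.* Let $\pi(\theta)$ be a measurable rearrangement that attains $\Xi(p^+(\theta))$. Write $\langle p,z\rangle_\pi=\int\sum_i\pi_ip_i'z_i$, with associated norm $\|\cdot\|_\pi\le N(\cdot)$. Then
$$N(p^+)^2=\|p\|_\pi^2+2h\langle p,f\rangle_\pi+h^2\|f\|_\pi^2.\tag{17}$$
Define $\mathcal E,\mathcal E_0\ge0$ by
$$\mathcal E^2=\iint F(\theta-\varphi)\sum_i\pi_i(\theta)\,|z_i(\varphi)-p_i(\theta)|^2\,d\varphi\,d\theta,\qquad\mathcal E_0^2=2\langle p_1,(I-\mathcal F)Pp_1\rangle.$$
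The identity $2v'(w-v)=|w|^2-|v|^2-|w-v|^2$ and Lemma 5 give
$$2\langle p,\mathcal Fz-p\rangle_\pi\le N(z)^2-\|p\|_\pi^2-\mathcal E^2\le N^2-4\beta^3D^2-\|p\|_\pi^2-\mathcal E^2.$$

Replacing every $z_i$ and $p_i$ by $p_1$ changes $\mathcal E$ by at most $4D$. It turns $\mathcal E^2$ into $2\langle p_1,(I-\mathcal F)p_1\rangle\ge\mathcal E_0^2$. Since $\mathcal E_0\le\sqrt{2\varepsilon}\,\|p_1\|$ by (8),
$$\mathcal E^2\ge\mathcal E_0^2-8\mathcal E_0D\ge\mathcal E_0^2-C\sqrt\varepsilon\,ND.$$
The same replacement and (14) give
$$2\langle p,Ep\rangle_\pi\le2\langle p_1,Ep_1\rangle+C\varepsilon ND\le\mathcal E_0^2+C\varepsilon ND.$$
The two terms $\mathcal E_0^2$ cancel in (17). Also $N(f)\le CX$ and $X\le CN$. Thus
$$N(p^+)^2\le N^2-4\beta^3hD^2+Ch\sqrt\varepsilon\,ND+Ch^2XN.$$
By concavity of the square root,
$$N(p^+)\le N+hD\big(C_0\sqrt\varepsilon-2\beta^3D/N\big)+Ch^2X.\tag{18}$$

*The bound on $W$.* Require $C_0\sqrt\varepsilon\le\beta^3/2$, which is at most $\beta^2/8$. If $D\le N/4$, use $W(p^+)\le N(p^+)+\frac\beta8D(p^+)$ together with (16) and (18). If $D>N/4$, use $W(p^+)\le(1+\frac\beta{32})N(p^+)$ and note that the bracket in (18) is nonpositive. Both cases give the second claim. ∎

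**Lemma 8.** There is $c_0>0$ with the following property. If $p\in\prod_j\mathcal R_j$ and $\|p_i\|\ge b_i$, then replacing $p_i$ by $p_i-b_ip_i/\|p_i\|$ lowers $W$ by at least $c_0$.

*Proof.* All weights in $\Phi$ are at least $\beta$, so $N^2$ falls by at least $\beta b_i\|p_i\|$. Hence $N$ falls by at least $\beta b_i\|p_i\|/(2N)$, while $D$ rises by at most $b_i$.

If $D\le N/4$, then $\|p_i\|\ge N/2$ by (14), and $W$ falls by at least $\beta b_i/4-\beta b_i/8$. Otherwise $W=(1+\frac\beta{32})N$ before the step and $W\le(1+\frac\beta{32})N$ after it. Then $W$ falls by at least $\beta b_i^2/(2N)$, and $N$ is bounded on $\prod_j\mathcal R_j$. ∎

### C. Completion of the Proof

Property (i) follows from Lemma 4(i) and (12). In particular, the state remains in the compact set $\prod_i\mathcal O_i$.

Fix $\varepsilon$ as in Lemmas 2 and 7. Put
$$p_i(t)=\hat S^{-t}w_i(t),\qquad\bar e=\sum\nolimits_i|e_i|_i,\qquad Y=X(p)+\bar e,\qquad\nu=\max\nolimits_i\nu_i.$$
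Then $y_i(t)=p_i(t)(tg)+C_ie_i(t)$. A step with neither saturation nor retreat reads
$$p_i(t+1)=p_i(t)+\gamma_i(t)\big[F(\cdot-tg)\xi_i(t)-Hp_i(t)\big].\tag{19}$$
The bracket has norm at most $CY(t)$. From now on, constants $C$ may depend on $\varepsilon$, $F$ and the agents. They do not depend on the gains or on the numbers $\eta$ and $L$ below.

*Step 1: windows.* Let $\eta>0$ be small, and take $L$ from Lemma 6. Divide time into windows $[s,s+L)$, and put $h=L\gamma_1(s)$. Call a window *fine* if
$$h\le\eta,\qquad|\gamma_i(t)/\gamma_1(s)-1|\le\eta\quad\text{for all }i\text{ and all }t\text{ in the window}.$$
With a constant gain $\gamma\le\gamma^\star=\eta/L$, every window is fine. With the decreasing gain, all but finitely many are fine. For small $\eta$, saturation is inactive in fine windows. Below, plain symbols denote values at $s$, and a superscript $+$ denotes values at $s+L$.

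*Step 2: a fine window without retreats.* By (11) and (19), $Y(t+1)\le(1+Ch/L)Y(t)$. For small $\eta$, it follows that throughout the window
$$Y(t)\le2Y,\qquad\|p_i(t)-p_i(s)\|\le ChY,\qquad\bar e(t)\le\bar e+ChY.\tag{20}$$
Sum (19) over the window. Replacing $p(t)$ by $p(s)$ costs $Ch^2Y$. Replacing the gains by $h/L$ costs $Ch\eta Y$. Dropping the terms $C_ie_i$ costs $Ch(\bar e+hY)$. Applying Lemma 6 costs $h\eta D$.

Thus $p(s+L)$ differs from the step (15) by at most $Ch(\eta X+\bar e)$. Lemma 7 and (11) now give a constant $C_1$ such that
$$\begin{aligned}X^+&\le(1-\varepsilon h)X+C_1h(\eta X+\bar e),\\W^+&\le W+C_1h(\eta X+\bar e),\\\bar e^+&\le\nu\bar e+C_1h(X+\bar e).\end{aligned}\tag{21}$$
Let $\kappa=\varepsilon/(4C_1)$ and $U=X+\kappa\bar e$. Since $h\le\eta$, for small $\eta$,
$$U^+\le U-\frac{\varepsilon h}2X-\frac{\kappa(1-\nu)}2\bar e\le\Big(1-\frac{\varepsilon h}2\Big)U.\tag{22}$$

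*Step 3: finitely many retreats.* Let $\bar U>0$ bound $U$ on $\prod_i\mathcal O_i$, and define
$$\mathcal V=W+\frac{c_0}{4\bar U}\,U\ge0.$$
This function does not depend on $\eta$. By (21) and the first inequality in (22), $\mathcal V$ does not increase over a fine window without retreats, provided $\eta$ is small.

In a fine window with a retreat, apply the corrections of the agents one at a time. All intermediate plans lie in $\prod_i\mathcal R_i$. Every retreat lowers $W$ by at least $c_0$, by Lemma 8. All other corrections together raise $W$ by at most $Ch$. Hence, for small $\eta$,
$$\mathcal V^+\le\mathcal V-c_0+Ch+c_0/4\le\mathcal V-c_0/2.$$
Only finitely many windows can therefore contain a retreat. This also completes the choice of $\eta$.

*Step 4: convergence.* Inequality (22) holds in all sufficiently late windows. Together with (20), it gives
$$Y(t)=O\Big(\exp\big(-c\textstyle\sum_{\tau<t}\gamma_1(\tau)\big)\Big).$$
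In each such window the plans move by at most $ChY\le C(U-U^+)$. These bounds telescope. Hence the plans converge, and their distance from the limit is at most $CU$. Since $X\to0$, the limit is a common $r\in V$. This proves (ii) with the stated rates.

*Step 5: stability.* Let $r$ be as in (iii). Then $r\in\operatorname{int}\mathcal R_i$ for all $i$ by Lemma 2, and $Y\le CZ$. Consider the solution up to its first retreat.

In the finitely many windows that are not fine, $Z$ grows by at most a fixed factor per step. Afterwards, (20), (22) and the telescoping bound of Step 4 apply. Hence $Z(t)\le c_2Z(0)$ up to and including the time at which the first retreat would be taken.

At that time, each trial plan $w_i+d_i$ lies within a fixed multiple of $Z(0)$ of $\hat S^tr$. Since $\hat S$ is an isometry that preserves $\mathcal R_i$, the trial plan belongs to $\mathcal R_i$ if $Z(0)$ is small. So no retreat occurs, and (iii) follows.

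Finally, in the full periodic case $\hat V=V$ and $H=0$, and $F$ depends only on $\rho$. The controller is then the same for every $\varepsilon$, and all its other ingredients are local. This proves (iv). ∎
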